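# An Inverse-Square Law for Learning on Trees with Finite Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a $k$-ary tree in which each node summarizes its inputs by one of $m$ symbols. Two basic tasks are testing a hypothesis from weak samples at the leaves, and reconstructing the root label of a broadcast process. With unlimited messages, testing takes $\Theta(\varepsilon^{-2})$ samples of bias $\varepsilon$, and reconstruction is possible down to the Kesten–Stigum threshold $k\theta^2=1$. Jain, Koehler, Liu and Mossel showed that finite messages miss this threshold by an amount between two inverse powers of $m$, which leaves the critical exponent undetermined. We prove that the exponent is $2$ for every $k\ge2$, allowing arbitrary randomized and node-dependent rules. For every $k$ above an absolute constant we also find the leading coefficient: the threshold is $k\theta^2=1+(\sqrt3\pi/2+o(1))/m^2$, and the sample complexity of testing has exponent $2+(\sqrt3\pi+o(1))/(m^2\ln k)$.

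## I. Introduction

Many learning systems aggregate evidence hierarchically. Sensors report through relays, agents pass opinions up an organization, and belief propagation (BP) combines local posteriors in a graphical model. Each intermediate node must compress what it has learned, and the losses compound with depth.

For independent samples, shallow networks are well understood. There are sharp results on estimation and testing over stars [1], [2], and on error exponents for trees of bounded height [3]. For deep trees, Kanoria and Montanari [4] study how the error decays when the signal strength is fixed. The opposite regime fixes the target error and lets the signal weaken. With one-bit messages, this is closely related to amplification by read-once formulas [5].

For correlated samples, the canonical model is broadcasting on a tree, which underlies phylogenetic inference and sparse community detection. If each edge has correlation $\theta$, BP retains information about the root exactly when $k\theta^2>1$ [6]–[8]. Mossel [9] analyzed recursive reconstruction with one-bit messages. Evans, Kenyon, Peres and Schulman [8] conjectured that no recursion with bounded memory reaches the BP threshold. Jain, Koehler, Liu and Mossel [10] proved this conjecture and placed the gap between two inverse powers of the alphabet size. Their bounds determine the necessary number of message bits only up to a constant factor. This leads to the following question.

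> *How much information must each layer of a tree lose when its messages have $m$ symbols?*

We show that the unavoidable loss is a $\Theta(m^{-2})$ fraction per layer. For all sufficiently large fixed $k$, it is $(c_\star+o(1))m^{-2}$, where
$$c_\star=\frac{\sqrt3\,\pi}{2}\approx2.72 .$$
This determines the critical exponent for reconstruction, and gives the corresponding sample complexity for testing.

The converse starts from an idea of [10]: a nearly lossless recursion produces nearly Gaussian messages, while a variable with $m$ values cannot be very close to Gaussian. Two further ideas make the argument sharp.

First, we use two metrics. Quantization is a conditional expectation, so its effect on smooth test functions is of second order. A single Gaussian summand turns a Lipschitz test function into a smooth one. As a result, the first-order errors of earlier layers decay geometrically.

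Second, we control arithmetic structure. Children that place their messages on a common lattice produce a sum that is easier to quantize than a Gaussian. We prove that creating such structure costs the children extra distortion, and that for large $k$ this cost exceeds the parent's gain.

An inverse-square law is the natural guess from quantization theory [11], [12]. We also recall it being suggested by the numerical study of quantized BP in [13]. Our contribution is to prove it against all protocols and to identify its coefficient.

## II. Problem Setup and Background

This section defines a model covering both tasks, and reviews BP and scalar quantization.

### A. Problem Setting

Consider a complete $k$-ary tree of depth $L$, with $k^L$ leaves. The *depth* of a node is its distance from the root, and its *height* is its distance from the leaves.

Every node $v$ has a label $\sigma_v\in\{\pm1\}$. The root label is uniform. Each child independently agrees with its parent with probability $(1+\theta)/2$. Each leaf observes a bit that independently agrees with its own label with probability $(1+\varepsilon)/2$. Here $\theta,\varepsilon\in(0,1]$.

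In a *protocol*, every node produces a message $M_v\in[m]$. A leaf uses its observed bit, and an internal node uses its children's messages. The rules may use private randomness and may depend on the node and on all parameters. The root label is guessed from the root's message.

The *score* of an observation about a uniform sign is the conditional mean of the sign given the observation. We write
$$X_v=\mathbb E[\sigma_v\mid M_v],\qquad I_v=\mathbb EX_v^2,$$
and call $I_v$ the *information* at $v$. The best guess is correct with probability $(1+\mathbb E|X_v|)/2$, and $I_v\le\mathbb E|X_v|\le\sqrt{I_v}$. Let $I_L^*$ be the largest root information of a depth-$L$ protocol. It is attained by compactness, and $I_0^*=\varepsilon^2$.

- **Testing** is the case $\theta=1$. The sample complexity $N_{k,m}(\varepsilon)$ is the least $k^L$ for which some protocol has error at most $1/3$.
- **Reconstruction** is the case $\varepsilon=1$. The threshold $\theta_{k,m}$ is the infimum of those $\theta$ for which $I_L^*\not\to0$.

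To *dilute* a message by a factor $p$, replace it with probability $1-p$ by an independent sample from its marginal law. This preserves the alphabet and multiplies the score by $p$. In particular, a parent can simulate any smaller $\theta$ by diluting its inputs.

### B. Belief Propagation

Suppose that observations with scores $x_1,\dots,x_k$ are conditionally independent given the sign. Their joint score is
$$Y=\frac BA,\qquad A=\frac{\prod_i(1+x_i)+\prod_i(1-x_i)}2,\qquad B=\frac{\prod_i(1+x_i)-\prod_i(1-x_i)}2. \tag{1}$$
The function $A$ is the density of their joint law with respect to the product of their marginals.

The message of a child $c$ has score $\theta X_c$ about its parent $v$. Let $Y_v$ be the result of applying (1) to these scores. BP forwards $Y_v$ itself. In a general protocol, $X_v=\mathbb E[Y_v\mid M_v]$, so
$$I_v=\mathbb EY_v^2-\mathbb E(Y_v-X_v)^2. \tag{2}$$

### C. Scalar Quantization

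Let $G$ be a standard Gaussian, with density $\varphi$. Its best $m$-point quantizer has mean squared error $(c_\star+o(1))/m^2$ [11], [12]. The optimal density of quantization points is
$$\Lambda(x)=\frac{e^{-x^2/6}}{\sqrt{6\pi}},\qquad\text{which satisfies}\qquad \varphi=12c_\star\Lambda^3. \tag{3}$$
This does not directly give a converse. The variable $Y_v$ is discrete, and the protocol controls its structure at the scale of a quantization cell.

**Remark 1.** Table I summarizes our results for fixed $k$ and $m\to\infty$. Theorems 1 and 2 give the formal statements.

*Table I. The cost of $m$-symbol messages.*

| Result | Threshold gap $k\theta^2-1$ | Exponent of $1/\varepsilon$ in testing |
|---|---|---|
| Unquantized BP | $0$ | $2$ |
| Jain et al. [10] | $m^{-\Theta(1)}$ | – |
| This paper, every $k\ge2$ | $\Theta(m^{-2})$ | $2+\Theta\big(1/(m^2\ln k)\big)$ |
| This paper, $k\ge k_0$ | $(c_\star+o(1))/m^2$ | $2+(2c_\star+o(1))/(m^2\ln k)$ |

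## III. Proposed Paced Quantization Scheme

We now describe a form of quantized BP, called Paced Quantization (PQ), and state its guarantees together with the converse.

### A. Description of the PQ Scheme

For a parameter $a>0$, put
$$\eta=a/m^2,\qquad \lambda=k\theta^2(1-\eta).$$
PQ takes $a>c_\star$ and requires $\lambda\ge1$. It keeps the information at height $t$ exactly equal to
$$s_t=\varepsilon_0^2\lambda^t,\qquad\text{where }\varepsilon_0=\min(\varepsilon,m^{-2}),$$
for as long as $s_t\le m^{-4}$.

1. Each leaf dilutes its bit to bias $\varepsilon_0$.
2. A node at height $t$ computes $Y_v$ from (1).
3. It applies a quantizer with at most $m$ cells that minimizes mean squared error under the law of $Y_v$.
4. It dilutes the cell index so that its information is $s_t$.

All nodes in a layer use the same rule, which can be computed in advance. We will prove that step 3 always leaves enough information for step 4.

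For reconstruction, nodes dilute their inputs so that $\lambda=1$. The schedule then continues at every height. For testing, the schedule ends with information at least $m^{-4}/k$, and PQ finishes with recursive majority.

### B. An Example

**Example 1.** Take $k=3$ and $m=2$, and suppose that the three incoming scores take values $\pm x$ with $x$ small. To first order, $Y_v$ takes each of the values $\pm3x$ with probability $1/8$ and each of $\pm x$ with probability $3/8$. Its second moment is $3x^2$.

The best two-cell quantizer is majority, which retains $9x^2/4$. Each layer therefore loses a quarter of its information. Recursive majority needs $k\theta^2>4/3$ for reconstruction, and about $\varepsilon^{-2.71}$ samples for testing.

### C. Theoretical Guarantees

Define
$$p(\eta)=\frac{2\ln k}{\ln(k(1-\eta))}.$$

**Achievability:** PQ attains the Gaussian quantization loss for every $k$. The proof is in Appendix B.

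**Theorem 1.** Fix $k\ge2$ and $a>c_\star$. For all sufficiently large $m$, there is a constant $C_{k,m}$ such that
$$k\theta_{k,m}^2\le\frac1{1-\eta},\qquad N_{k,m}(\varepsilon)\le C_{k,m}\,\varepsilon^{-p(\eta)}\quad\text{for all }\varepsilon\in(0,1].$$

**Optimality:** No protocol improves the order of this loss, and for large $k$ none improves its coefficient. The proof is in Appendices C and D.

**Theorem 2.** There is an absolute constant $k_0$ with the following property. Let $c_k=c_\star$ for $k\ge k_0$, and $c_k=10^{-3}$ for $2\le k<k_0$. Fix $k\ge2$ and $0<a<c_k$. For all sufficiently large $m$,
$$k\theta_{k,m}^2\ge\frac1{1-\eta},\qquad N_{k,m}(\varepsilon)\ge(m\varepsilon)^{-p(\eta)}\quad\text{for all }\varepsilon\in(0,1].$$

Since $p(\eta)=2+(2+o(1))\eta/\ln k$, the two theorems imply Table I. The testing entries hold for both the lower and upper limits of $\ln N_{k,m}(\varepsilon)/\ln(1/\varepsilon)$ as $\varepsilon\to0$.

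**Remark 2.** Suppose that $k\theta^2=1+\tau$ with $\tau\downarrow0$. For every fixed $k$, reconstruction requires $\log_2m=\frac12\log_2(1/\tau)+O(1)$ bits per message, and this many suffice. For $k\ge k_0$, the smallest sufficient alphabet has size $(1+o(1))\sqrt{c_\star/\tau}$.

**Remark 3.** The coefficient $c_\star$ is exact for each fixed $k\ge k_0$. No limit in $k$ is taken. Both theorems also hold for deterministic node-dependent rules, since at any given depth the randomness can be fixed without increasing the error.

## IV. Conclusion

We showed that $m$-symbol messages cost a $\Theta(m^{-2})$ fraction of the information in each layer of a tree. This settles the critical exponent of bounded-memory reconstruction for every branching factor, and gives the corresponding law for testing. For $k\ge k_0$, the coefficient is that of Gaussian scalar quantization.

We have not determined the coefficient for $k<k_0$, and the value of $k_0$ produced by our proof is large. It remains open whether lattice-valued messages give a smaller coefficient on binary trees.

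## Appendix A: Gaussian Approximation

Throughout the appendices, $k$ and $a$ are fixed and $m\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on fixed parameters. The letter $C$ denotes an absolute constant, which in particular does not depend on $k$.

**Two metrics.** The Wasserstein distance $W(U,U')$ is the supremum of $|\mathbb Eh(U)-\mathbb Eh(U')|$ over $1$-Lipschitz functions $h$. Equivalently, it is the minimum of $\mathbb E|U-U'|$ over couplings. For centered variables, Zolotarev's distance $\zeta(U,U')$ is the same supremum over functions with $|h''|\le1$.

We use the following facts. Estimates of this kind go back to [14]; see also [15]. Variables are centered, and the terms within each sum are independent.

**(F1)** $\zeta(k^{-1/2}\sum_iU_i,\,k^{-1/2}\sum_iU_i')\le k^{-1}\sum_i\zeta(U_i,U_i')$.

This follows by replacing one summand at a time.

**(F2)** If $U$ is a conditional expectation of $Z$, then $\zeta(U,Z)\le\frac12\mathbb E(Z-U)^2$.

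The linear term in the Taylor expansion about $U$ has mean zero.

**(F3)** If $U$ and $U'$ have fourth moments at most $C$, then $\zeta(U,U')\le CW(U,U')^{2/3}$.

We may assume $h(0)=h'(0)=0$, so that $|h(U)-h(U')|\le|\Delta|(|U|+|U'|)$ with $\Delta=U-U'$. Apply Hölder's inequality and $\|\Delta\|_{4/3}\le\|\Delta\|_1^{2/3}\|\Delta\|_4^{1/3}$ under an optimal coupling.

**(F4)** $W(k^{-1/2}\sum_iU_i,G)\le k^{-1/2}\big(\min_iW(U_i,G)+\sum_i\zeta(U_i,G)\big)$.

In the unnormalized sum, first replace the minimizing summand by a Gaussian. If $h$ is $1$-Lipschitz, then $x\mapsto\mathbb Eh(x+G)$ has second derivative bounded by $1$. Each remaining replacement therefore costs at most $\zeta(U_i,G)$.

**(F5)** If $U'$ is an independent copy of $U$, then $\mathbb P(|U-U'|\le r)\le2r+4W(U,G)$ for $r\ge0$.

Take independent optimal couplings $(U,G)$ and $(U',G')$. By symmetry, the probability is at most $2\mathbb P(|G-G'|\le r+2|U-G|)$. Condition on $(U,G)$ and bound the density of $G'$.

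We also use the following central limit bound [16]. If independent centered variables $\xi_i$ have total variance $1$, then $W(\sum_i\xi_i,G)\le3\sum_i\mathbb E|\xi_i|^3$.

**Lemma 1.** In (1), let $s=\sum_i\mathbb Ex_i^2$, and let $\Sigma$ be the sum of independent copies of the $x_i$. Then
$$\mathbb EY^2\le s,\qquad \mathbb EY^4\le\sum_i\mathbb Ex_i^4+Cs^2.$$
If $s\le1$, then also $W(Y,\Sigma)\le3s^{3/2}$.

The first inequality is the known subadditivity of $\chi^2$-information [8], [10].

*Proof.* By induction, it suffices to prove the moment bounds for two scores $x,y$. Under the product of their marginals they are independent and centered. Under that measure, the $r$th moment of $Y$ is $\mathbb EF_r$, where
$$F_r=\frac{(x+y)^r}{(1+xy)^{r-1}},$$
and $F_r=0$ when $xy=-1$. For even $r$ we have $0\le F_r\le2$.

The identity $F_2=(x+y)^2(1-xy)+x^2y^2F_2$ gives $\mathbb EF_2\le\mathbb Ex^2+\mathbb Ey^2$.

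Next consider
$$F_4-x^4-y^4-x(4y^3-3y^5)-y(4x^3-3x^5).$$
It vanishes to second order on both axes, so it equals $x^2y^2P(x,y)/(1+xy)^3$ for a polynomial $P$. It is therefore at most $Cx^2y^2$ when $|xy|\le1/2$. The same bound holds elsewhere by boundedness. Hence $\mathbb EF_4\le\mathbb Ex^4+\mathbb Ey^4+C\,\mathbb Ex^2\,\mathbb Ey^2$, as required.

Under the product measure, the elementary symmetric polynomials in the $x_i$ are orthogonal. The one of degree $j$ has second moment at most $s^j/j!$. For $s\le1$, it follows that $\|A-1\|_2\le s$ and $\|B-\Sigma\|_2\le s^{3/2}$. If $h$ is $1$-Lipschitz with $h(0)=0$, then
$$|Ah(Y)-h(\Sigma)|\le|B-\Sigma|+2|A-1||\Sigma|.$$
Taking expectations proves the last claim. ∎

**Efficient protocols.** Let $\mu=k\theta^2\ge1$, so that $\lambda=\mu(1-\eta)$. A depth-$t$ protocol with root information $s$ is *$a$-efficient* if
$$0<s\le12/m^2,\qquad \varepsilon^2\le s\lambda^{-t},\qquad I_v\le s\lambda^{-j}\ \text{ for every $j$ and every $v$ at depth }j.$$

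For a node $v$ at depth $j$, define
$$U_v=\sqrt{\mu^j/s}\,X_v,\qquad Z_v=\sqrt{\mu^j/s}\,Y_v,\qquad S_v=k^{-1/2}\sum_cU_c .$$
The sum defining $S_v$ is over independent copies of the children's variables. The *loss* at $v$ is
$$\ell_v=\operatorname{avg}_c\mathbb EU_c^2-\mathbb EU_v^2.$$
By (2) and Lemma 1,
$$\mathbb E(Z_v-U_v)^2\le\ell_v. \tag{4}$$
We write $\langle\cdot\rangle_j$ for the average over nodes at depth $j$.

**Lemma 2.** The following hold uniformly over $a$-efficient protocols.

(a) At depths at most $m$, the variables $U_v,Z_v,S_v$ have fourth moments at most $C$, and $W(Z_v,S_v)=O(m^{-2})$.

(b) For $J\le\min(t,m)$, we have $\sum_{j<J}\langle\ell\rangle_j\le(1+o(1))J\eta$.

(c) If $j\le T$ and $2\le2T\le\min(t,m)$, then $\langle\zeta(U,G)\rangle_j=O(Tm^{-4/3}+k^{-T/3})$.

*Proof.* (a) Let $K_j$ be the maximum of $\mathbb EX_v^4/(s\lambda^{-j})^2$ at depth $j$. Leaves have $|X_v|\le\varepsilon$, so $K_t\le1$. Lemma 1 and Jensen's inequality give
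$$K_j\le(1-\eta)^{-2}(K_{j+1}/k+C).$$
Thus $K_j\le C$ for large $m$, and the same bound holds with $Y_v$ in place of $X_v$. For $j\le m+1$ we have $(1-\eta)^{-j}\le2$, which gives the normalized moment bounds.

At these depths,$$\theta^2\sum_cI_c\le s\mu^{-j}(1-\eta)^{-j-1}=O(m^{-2}).$$
The last claim of Lemma 1, after normalization, gives $W(Z_v,S_v)=O(m^{-2})$.

(b) The sum telescopes to $\langle\mathbb EU^2\rangle_J-1\le(1-\eta)^{-J}-1$.

(c) Let $H_v$ be $k^{-T/2}$ times the sum of independent copies of the variables $U$ located $T$ layers below $v$. By (F2), (F3), (4) and part (a),
$$\zeta(U_v,S_v)\le\ell_v/2+O(m^{-4/3}).$$
Iterating with (F1), and using (b), gives $\langle\zeta(U,H)\rangle_j=O(Tm^{-4/3})$.

Every $H_v$ has variance at most $1+O(T\eta)$, and the average of these variances is at least $1$. Hence $\langle|\operatorname{Var}H-1|\rangle_j=O(T\eta)$. The central limit bound gives
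$$W(H_v,G)\le C\big(k^{-T/2}+|\operatorname{Var}H_v-1|\big),$$
where the case of variance below $1/2$ is trivial. Now apply (F3) and Jensen's inequality. ∎

## Appendix B: Proof of Theorem 1

We need a uniform version of the classical companding bound [11], [12].

**Lemma 3.** Suppose that $Z_m$ converges in law to $G$ and has bounded fourth moment. Then its optimal $m$-point quantization error is at most $(c_\star+o(1))/m^2$.

*Proof.* Fix $\gamma\in(0,1)$. Let $\Psi$ be the distribution function with density
$$q(x)=(1-\gamma)\Lambda(x)+\tfrac\gamma4(1+|x|)^{-3/2}.$$
Use the points $\Psi^{-1}((i+u)/m)$ for $0\le i<m$, with $u$ uniform on $(0,1)$.

For $|x|\le m^{3/2}$ and large $m$, the distance from $\Psi(x)$ to the nearest shifted grid point is uniform on $[0,1/(2m)]$. On the corresponding neighborhood of $x$, the density $q$ varies by a factor $1+o(1)$, uniformly in $x$. The expected squared error at $x$ is therefore at most $(1+o(1))/(12m^2q(x)^2)$.

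For $|x|>m^{3/2}$, the squared error is at most $4x^2$. This region contributes $O(m^{-3})$ by the fourth-moment bound.

Finally, $q(x)^{-2}=O(1+|x|^3)$, so uniform integrability and (3) give
$$\mathbb Eq(Z_m)^{-2}\to\mathbb Eq(G)^{-2}\le12c_\star/(1-\gamma)^2 .$$
Choose the best shift $u$, and let $\gamma\to0$. ∎

**Feasibility of the schedule:** Suppose that, for infinitely many $m$ and some choices of parameters, step 4 of PQ first fails at height $t=t_m$. The protocol up to height $t-1$ is $a$-efficient, with leaf bias $\varepsilon_0$.

For a node $v$ at height $t$, put $Z=Y_v/\sqrt{k\theta^2s_{t-1}}$. Let $S$ be the normalized sum of independent copies of its children's scores, so that $\mathbb ES^2=1$. By Lemmas 1 and 2(a), both variables have bounded fourth moment, and $W(Z,S)=O(m^{-4})$. Thus (F3) gives
$$\mathbb EZ^2=1-O(m^{-8/3}).$$

If $t_m$ is bounded along a subsequence, then $Z$ takes at most $2^{k^{t_m}}\le m$ values for large $m$, and quantization is lossless. Otherwise $t_m\to\infty$. Lemma 2(c), with $T$ tending slowly to infinity, then shows that $Z$ converges in law to $G$, so Lemma 3 applies.

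In both cases, (2) shows that step 3 leaves information at least
$$k\theta^2s_{t-1}\left(1-\frac{c_\star+o(1)}{m^2}\right)\ge s_t .$$
This contradicts the failure of step 4.

**Reconstruction:** When $\lambda=1$, the information is $m^{-4}$ at every height. Hence $k\theta_{k,m}^2\le1/(1-\eta)$.

**Testing:** The schedule ends at a height $t\le\log_\lambda(\varepsilon^{-2})$, with $s_t\ge m^{-4}/k$. Let $p_\pm$ be the probabilities that the score there is positive under the two hypotheses. Then $p_+-p_-=\mathbb E|X_v|\ge m^{-4}/k$.

With probability $1/2$, replace the indicator of a positive score by an independent Bernoulli variable with mean $1-(p_++p_-)/2$. The resulting bit is correct with probability $1/2+(p_+-p_-)/4$ under either hypothesis.

A majority of three such independent bits can be computed in two layers with three symbols: one child reports a sum of two bits, and another forwards one bit. A number of repetitions depending only on $k$ and $m$ reduces the error to $1/3$. The total depth is $\log_\lambda(\varepsilon^{-2})+O_{k,m}(1)$, which proves the theorem. ∎

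## Appendix C: Proof of Theorem 2

The theorem follows from a bound on efficient protocols.

**Claim 1.** If $a$-efficient protocols of depth at least $m$ exist for infinitely many $m$, then $a\ge c_k$.

We first deduce the theorem. Fix $a<c_k$, and take $m$ large enough that no such protocol exists. Call $t$ a *record* if $I_t^*\lambda^{-t}\ge I_u^*\lambda^{-u}$ for all $u\le t$. If $t$ is a record and $I_t^*\le12/m^2$, then an optimal depth-$t$ protocol is $a$-efficient. Consequently, $t<m$.

**Testing:** Error at most $1/3$ at depth $L$ implies $I_L^*\ge1/9>12/m^2$. Let $t\le L$ be the first index with $I_t^*>12/m^2$. If $t=0$, the claimed bound is trivial.

Otherwise, the maximum of $I_u^*\lambda^{-u}$ over $u<t$ occurs at a record, and hence at some $u<m$. Since $I_u^*\le\varepsilon^2k^u$ by Lemma 1, this maximum is at most $2\varepsilon^2$. Therefore
$$12/m^2<kI_{t-1}^*\le2k\varepsilon^2\lambda^{L-1}.$$
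It follows that $\lambda^L\ge(m\varepsilon)^{-2}$, or equivalently $k^L\ge(m\varepsilon)^{-p(\eta)}$.

**Reconstruction:** If $\mu<1$, Lemma 1 gives $I_t^*\le\mu^t\to0$. Suppose that $1\le\mu<1/(1-\eta)$.

Let $b_t\ge I_t^*$ be the information of unquantized BP. By data processing, it decreases to a limit $b$. BP scores have symmetric laws. For two symmetric scores, (1) gives
$$1-\mathbb EY^2=\mathbb E\frac{(1-x^2)(1-y^2)}{1-x^2y^2}\ge(1-\mathbb Ex^2)(1-\mathbb Ey^2),$$
where the middle expectation is under the product measure. Thus
$$b\le1-(1-\mu b/k)^k\le\mu b-\mu^2b^2/4,$$
which implies $b<4\eta<12/m^2$.

Hence $I_t^*\le12/m^2$ for all large $t$, and there are only finitely many records. The sequence $I_t^*\lambda^{-t}$ is therefore bounded. Since $\lambda<1$, we obtain $I_t^*\to0$.

It remains to prove Claim 1. Fix a sequence of protocols as in its statement.

### A. The Order of the Loss

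By (4), Lemma 2(a) and (F4), at depths below $m$,
$$W(U_v,G)\le\sqrt{\ell_v}+k^{-1/2}\operatorname{avg}_cW(U_c,G)+\sqrt k\,\operatorname{avg}_c\zeta(U_c,G)+O(m^{-2}). \tag{5}$$

Take $T=\lceil6\log_2m\rceil$. Lemma 2 gives, uniformly for $j\le T$,
$$\langle\zeta(U,G)\rangle_j=o(1/m),\qquad\langle\ell\rangle_j\le(1+o(1))(j+1)\eta.$$
Average (5) over each layer and iterate down to depth $T$, where the Wasserstein distances are bounded. For every fixed $j$,
$$m\langle W(U,G)\rangle_j\le\sqrt a\sum_{i\ge0}2^{-i/2}\sqrt{j+i+1}+o(1)\le7\sqrt{a(j+1)}+o(1). \tag{6}$$

The root variable has at most $m$ values, so two independent copies agree with probability at least $1/m$. By (F5), its distance from $G$ is at least $1/(4m)$. Thus (6) gives $a\ge1/784>10^{-3}$ for every $k\ge2$.

### B. The Leading Coefficient

We now measure the fine structure that a quantizer could exploit. Call a sequence of continuous, piecewise $C^2$ functions $h_m$ *admissible* if their supports lie in a fixed bounded interval and
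$$\|h_m\|_\infty=O(m^{-2}),\qquad\|h_m'\|_\infty=O(m^{-1}).$$
Regarding $h''$ as a signed measure, put
$$\|h\|_*=\int\frac{d|h''|(x)}{1+x^2}.$$
The *roughness* of a sequence of random variables $Z=(Z_m)$ is
$$\mathcal R(Z)=\sup\ \limsup_m\,m^2|\mathbb Eh_m(Z_m)-\mathbb Eh_m(G)|,$$
where the supremum is over admissible sequences with $\limsup\|h_m\|_*\le1$.

Writing $\chi_U(y)=\mathbb Ee^{\mathrm iyU}$, define also
$$\mathcal J(U)=\limsup_m\,m^2\int_{|y|\ge\ln m}|\chi_{U_m}(y)|^{32}\,\frac{dy}{y^2}.$$

The next lemma is proved in Appendix D. Its linear dependence on the excess distortion is essential.

**Lemma 4.** Suppose that $U_m$ takes at most $m$ values and $\limsup m^2\mathbb E(Z_m-U_m)^2\le d$. Put $g=\min(1,\mathcal R(Z))$.

(a) We have $d\ge c_\star-13g$.

(b) If $\limsup mW(U_m,G)\le204$, then $\mathcal J(U)\le C\big((d-c_\star)_++g\big)$.

The following lemma bounds the roughness of a parent's input in terms of its children. We identify nodes in different protocols by their paths from the root.

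**Lemma 5.** For any fixed node $v$ and any set $\mathcal C$ of $34$ of its children,
$$\mathcal R(Z_v)\le Ck^{-1/2}\max_{c\in\mathcal C}\mathcal J(U_c).$$

*Proof.* Let $h$ be admissible with $\limsup\|h\|_*\le1$. Replacing $Z_v$ by $S=S_v$ changes its expectation by $O(m^{-3})$.

Put $H(x)=h(x)/(1+x^2)$ and $\psi_S(\xi)=\mathbb E[(1+S^2)e^{\mathrm i\xi S}]$. The Fourier transform of $H$ satisfies
$$|\widehat H(\xi)|=O(m^{-2}),\qquad|\widehat H(\xi)|\le(1+o(1))\xi^{-2}.$$
By Fourier inversion,
$$\mathbb Eh(S)-\mathbb Eh(G)=\frac1{2\pi}\int\widehat H(\xi)\big(\psi_S(\xi)-\psi_G(\xi)\big)\,d\xi.$$

By (4), (6) and Lemma 2, we have $W(S,G)=O(1/m)$. Interpolation with the fourth moments gives a coupling with $\|S-G\|_2=O(m^{-1/3})$. Cauchy–Schwarz then yields
$$|\psi_S(\xi)-\psi_G(\xi)|=O\big((1+|\xi|)m^{-1/3}\big).$$
The range $|\xi|\le\sqrt k\ln m$ therefore contributes $o(m^{-2})$. Outside this range, the contribution of $\psi_G(\xi)=(2-\xi^2)e^{-\xi^2/2}$ is also $o(m^{-2})$.

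Write $S$ as the sum of the $34$ selected terms and a single remainder, whose second moment is at most $2$. Expanding $1+S^2$ gives an absolutely bounded number of monomials. Each involves at most two selected children. By independence, its contribution to $|\psi_S(\xi)|$ is at most $C$ times a product of $32$ factors $|\chi_{U_c}(\xi/\sqrt k)|$. The arithmetic–geometric mean inequality gives
$$|\psi_S(\xi)|\le C\sum_{c\in\mathcal C}|\chi_{U_c}(\xi/\sqrt k)|^{32}.$$
Integrate against $\xi^{-2}$ and substitute $\xi=\sqrt k\,y$. ∎

**Completing the proof of Claim 1:** By Lemma 2(b), (6) and a diagonal argument, we may pass to a subsequence on which the limits
$$d_v=\lim m^2\ell_v,\qquad w_v=\lim mW(U_v,G)$$
exist for every fixed node. Define
$$x_v=(d_v-c_\star)_+,\qquad y_v=(w_v-4)_+,\qquad g_v=\min(1,\mathcal R(Z_v)).$$
Lemma 4(a) and (4) give
$$d_v-c_\star\ge x_v-13g_v. \tag{7}$$

For $k\ge4$, the limit of (5) gives $w_v\le\sqrt{d_v}+\frac12\operatorname{avg}_cw_c$. Since $\sqrt{d_v}\le2+x_v$,
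$$y_v\le x_v+\tfrac12\operatorname{avg}_cy_c. \tag{8}$$

We claim that, for $k$ above an absolute constant $k_0\ge68$,
$$g_v\le\tfrac1{100}\operatorname{avg}_c(x_c+y_c+g_c). \tag{9}$$
Let $E$ be the average on the right. If $E\ge100$, the inequality is immediate. Otherwise, at least $k/2\ge34$ children satisfy $x_c+y_c+g_c\le2E$. These children have $w_c\le204$, so Lemma 4(b) gives $\mathcal J(U_c)\le CE$. Lemma 5 now gives $g_v\le Ck^{-1/2}E$, proving (9).

Let
$$\mathsf X=\sum_{j\ge0}(3/4)^j\langle x\rangle_j,$$
and define $\mathsf Y$ and $\mathsf G$ in the same way from $y$ and $g$. These sums are finite by Lemma 2(b) and (6). Inequality (8) gives $\mathsf Y\le3\mathsf X$. Inequality (9) then gives $\mathsf G\le(4\mathsf X+\mathsf G)/75$, so $13\mathsf G\le\mathsf X$. By (7),
$$\sum_{j\ge0}(3/4)^j\big(\langle d\rangle_j-c_\star\big)\ge0.$$

On the other hand, Lemma 2(b) gives $\sum_{j<J}(\langle d\rangle_j-a)\le0$ for every $J$. Summation by parts yields
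$$\sum_{j\ge0}(3/4)^j\big(\langle d\rangle_j-a\big)\le0.$$
Together, the last two displays imply $a\ge c_\star$. ∎

## Appendix D: Proof of Lemma 4

We suppress the index $m$. Error terms may depend on the fixed auxiliary parameters introduced below, but $C$ remains absolute.

**Step 1: Distortion and spacing.** Part (a) is trivial if $g=1$, so assume $g<1$. Fix $\gamma\in(0,1)$, and choose $R$ with $\int_{-R}^R\Lambda\ge1-\gamma$.

Take the values of $U$ in $[-R,R]$, and add an equally spaced grid with $\lfloor\gamma m\rfloor$ intervals. List the resulting points as
$$-R=z_0<\dots<z_n=R.$$
Then $n\le(1+\gamma)m$, and the gaps $\Delta_i=z_{i+1}-z_i$ are $O(1/m)$. Define the relative gaps
$$r_i=m\Lambda(z_i)\Delta_i\qquad(0\le i<n).$$

Let $h$ be the squared distance to these points on $[-R,R]$, and zero elsewhere. Then $h(Z)\le(Z-U)^2$, and $h$ is admissible. On each gap, $|h''|$ has mass $4\Delta_i$. Hence $\|h\|_*\le4\pi+o(1)$.

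By (3) and Riemann summation,
$$m^2\mathbb Eh(G)=\frac{c_\star}m\sum_ir_i^3+o(1),\qquad\frac1m\sum_ir_i\ge1-\gamma-o(1).$$
Using $r^3=3r-2+(r-1)^2(r+2)$ and the definition of roughness, we obtain
$$m^2\mathbb E\big[(Z-U)^2-h(Z)\big]+\frac{c_\star}m\sum_i(r_i-1)^2(r_i+2)\le d-c_\star+4\pi g+5c_\star\gamma+o(1). \tag{10}$$
The left side is nonnegative. Letting $m\to\infty$ and then $\gamma\to0$ proves (a).

**Step 2: A preliminary Fourier bound.** Now assume the hypothesis of (b). For an independent copy $U'$, (F5) gives $\mathbb P(|U-U'|\le r)\le C(r+1/m)$. Therefore, for every $y_0$,
$$\int|\chi_U(y)|^2e^{-(y-y_0)^2/(2m^2)}\,dy\le\sqrt{2\pi}\,m\,\mathbb Ee^{-m^2(U-U')^2/2}\le C.$$
Thus $|\chi_U|^2$ has integral at most $C$ over every interval of length $m$. The Wasserstein bound also gives
$$|\chi_U(y)|\le e^{-y^2/2}+C|y|/m. \tag{11}$$

For $\ln m\le|y|\le m$, bound two factors of $|\chi_U|$ using (11). For $|y|>m$, sum over intervals of length $m$. This gives
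$$m^2\int_{|y|\ge\ln m}|\chi_U(y)|^4\,\frac{dy}{y^2}\le C. \tag{12}$$

Fix any $\kappa>(d-c_\star)_++g$. It suffices to prove $\mathcal J(U)\le C\kappa$. By (12), we may assume that $\kappa$ is below a small absolute constant. In particular, $g<1$ and $\rho:=\kappa^{1/4}\le1/10$.

Take $\gamma=\kappa/40$ in (10). For large $m$,
$$m^2\mathbb E\big[(Z-U)^2-h(Z)\big]\le13\kappa,\qquad\frac1m\sum_i(r_i-1)^2\le3\kappa. \tag{13}$$

**Step 3: The probabilities of the messages.** Put
$$\omega=1/\Lambda,\qquad D_i=\omega(z_i)/m,\qquad \nu_i=\varphi(z_i)D_i=\frac{\sqrt3}me^{-z_i^2/3}.$$
Note that $D_i\ge1/m$. Since $\varphi(z_i)\Delta_i=\nu_ir_i$, (13) implies
$$\sum_i|\nu_i-\varphi(z_i)\Delta_i|\le C\sqrt\kappa,\qquad\Big|\sum_i\nu_i-1\Big|\le C\sqrt\kappa. \tag{14}$$

Call an index $1\le i<n$ *regular* if both $r_{i-1}$ and $r_i$ lie in $[1-\rho,1+\rho]$. By (13), all other indices have total $\nu$-mass at most $C\rho^2$. For a regular index, both adjacent gaps are at least $(1-2\rho)D_i$ when $m$ is large. The intervals
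$$K_i=\{x:|x-z_i|\le(1/2-2\rho)D_i\}$$
for regular indices are therefore disjoint and contained in $[-R,R]$.

If $Z\in K_i$ and $U\ne z_i$, then $|Z-U|\ge D_i/2$, and so $(Z-U)^2-h(Z)\ge\rho/m^2$. By (13), these events have total probability at most $13\kappa/\rho$.

Let $b_i$ be the trapezoidal function that vanishes outside $K_i$ and equals $1$ within distance $(1/2-3\rho)D_i$ of $z_i$. For any sets $\mathcal I=\mathcal I_m$ of regular indices, the functions $m^{-2}\sum_{i\in\mathcal I}b_i$ are admissible. Each summand contributes at most $4D_i/\rho$ to the total variation of the second derivative. Since $D_i\le2\Delta_i$, the sum has $\|\cdot\|_*$ at most $C/\rho$.

The definition of roughness now gives
$$\sum_{i\in\mathcal I}\mathbb P(U=z_i)\ge(1-6\rho)\sum_{i\in\mathcal I}\nu_i-C\kappa/\rho-o(1).$$
Choose $\mathcal I$ to consist of the regular indices with $\mathbb P(U=z_i)<\nu_i$. Together with (14), this shows that the law of $U$ is within $C\rho$ of $\sum_i\nu_i\delta_{z_i}$ in total variation. Hence
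$$\sup_y|\chi_U(y)-F(y)|\le C\kappa^{1/4},\qquad F(y):=\sum_i\nu_ie^{\mathrm iyz_i}. \tag{15}$$

**Step 4: Cancellation.** We bound $F$ by a regularized form of the Kusmin–Landau summation argument. Let $y=\tau m$, with $\tau$ in a fixed compact subset of $(0,\infty)$. For fixed $\delta\in(0,1)$, set
$$q(x)=e^{\mathrm i\tau\omega(x)}-1,\qquad \tilde q(x)=\frac{\overline{q(x)}}{|q(x)|^2+\delta^2}.$$
Then $|\tilde q|\le1/\delta$. Split $F$ into two sums by inserting $1=(1-q\tilde q)+q\tilde q$.

By (14) and Riemann summation, the first sum has modulus at most
$$C\sqrt\kappa+\mathbb E\frac{\delta^2}{|q(G)|^2+\delta^2}+o(1)\le C\sqrt\kappa+\delta+\mathbb P(|q(G)|\le\sqrt\delta)+o(1).$$
The variable $\omega(G)=\sqrt{6\pi}\,e^{G^2/6}$ has a decreasing density on its support. It assigns probability at most $C\sqrt l$ to any interval of length $l$.

The event $|q(G)|\le\sqrt\delta$ confines $\omega(G)$ to intervals of length at most $\pi\sqrt\delta/\tau$, repeated with period $2\pi/\tau$. Bound the first two intervals meeting the support directly. Compare each later interval with the preceding period, using the decreasing density. This gives
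$$\mathbb P(|q(G)|\le\sqrt\delta)\le C\big(\delta^{1/4}\tau^{-1/2}+\sqrt\delta\big).$$

For the second sum, the identity $y\Delta_i=\tau\omega(z_i)r_i$ gives
$$\big|q(z_i)e^{\mathrm iyz_i}-(e^{\mathrm iyz_{i+1}}-e^{\mathrm iyz_i})\big|\le\tau\omega(z_i)|r_i-1|.$$
Since $\nu_i\omega(z_i)\le C/m$, (13) shows that the second sum differs by at most $C\tau\sqrt\kappa/\delta$ from
$$\sum_i\nu_i\tilde q(z_i)(e^{\mathrm iyz_{i+1}}-e^{\mathrm iyz_i}).$$
This last expression is $O(1/m)$ by summation by parts, because $e^{-x^2/3}\tilde q(x)$ has uniformly bounded variation on $[-R,R]$.

Combining these estimates with (15), we have, uniformly over the range of $\tau$,
$$|\chi_U(\tau m)|\le C\left(\kappa^{1/4}+\delta^{1/4}(1+\tau^{-1/2})+\frac{\tau\sqrt\kappa}\delta\right)+o(1). \tag{16}$$

It follows that there is an absolute constant $c>0$ with the following property. For each fixed $u\in(0,1]$ satisfying $\kappa\le cu^4$, and all large $m$,
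$$|\chi_U(y)|\le e^{-y^2/2}+u\qquad\text{whenever }|y|\le cu^7m/\sqrt\kappa. \tag{17}$$
Indeed, (11) covers $|y|/m\le u/C$. On the remaining range, apply (16) with $\delta=c'u^6$. Choose the absolute constant $c'$ sufficiently small, and then choose $c$ sufficiently small. Negative frequencies follow by conjugation.

**Step 5: Large Fourier coefficients are sparse.** We finish with the Halász–Montgomery large-values argument [17]. Fix $\alpha\in(0,1/2]$ such that $u=\alpha^2/2$ satisfies $\kappa\le cu^4$. Put
$$H=cu^7m/\sqrt\kappa,\qquad E_\alpha=\{y:|y|\ge\ln m,\ |\chi_U(y)|\ge\alpha\}.$$
By (17), $E_\alpha$ is disjoint from $[-H,H]$ for large $m$.

Let $Q$ be the intersection of $E_\alpha$ with an interval of length $H$, and write $|Q|$ for its measure. Choose phases $\beta(y)$ with $\beta(y)\chi_U(y)=|\chi_U(y)|$. Cauchy–Schwarz and (17) give
$$\alpha^2|Q|^2\le\mathbb E\left|\int_Q\beta(y)e^{\mathrm iyU}dy\right|^2\le\int_Q\!\int_Q|\chi_U(y-y')|\,dy\,dy'\le\sqrt{2\pi}\,|Q|+\frac{\alpha^2}2|Q|^2.$$
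Thus $|Q|\le6/\alpha^2$. Summing over consecutive intervals of length $H$,
$$m^2\int_{E_\alpha}\frac{dy}{y^2}\le\frac{Cm^2}{\alpha^2H^2}\le C\kappa\alpha^{-30}. \tag{18}$$

Apply (18) to the finitely many permitted values $\alpha=1/2,1/4,\dots,\alpha_0$. The smallest satisfies $\alpha_0^8\le C\kappa$. The frequencies with $|\chi_U|\ge\alpha_0$ contribute at most
$$\sum_\alpha(2\alpha)^{32}\,C\kappa\alpha^{-30}\le C\kappa$$
to $\mathcal J(U)$. At all other frequencies, $|\chi_U|^{32}\le C\kappa|\chi_U|^4$, so (12) bounds their contribution by $C\kappa$ as well.

Letting $\kappa\downarrow(d-c_\star)_++g$ proves (b). ∎
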